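# Squared-Range Localization on Planar Lattices Is NP-Hard at Errors of Order $L^{-1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniquely localizable sensor network can be located in polynomial time from exact ranges. We study whether this remains true for the squared-range least squares estimator when the ranges are noisy. We work in the plane and measure a network by its span $L$, roughly the longest horizontal or vertical stretch not interrupted by anchors.

Our main result is negative. Let the nodes fill a box of the integer lattice, let some interior nodes be anchors, and measure every pair within a fixed, sufficiently large range with unit weight. Locating a global minimizer to within $L^{-2}$ is then NP-hard under Turing reductions. This holds even when the true positions are given, form a strict local minimizer, and all errors are $O(L^{-1/2})$. The errors are adversarial and have polynomially many bits.

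The order $L^{-1/2}$ is sharp for the residuals. Suppose a stationary point carries a well-shaped braced triangulation with anchored boundary, and its residuals are below a small multiple of $L^{-1/2}$. Then it is the unique global minimizer, even if the semidefinite relaxation has a gap. Given the triangulation, it is computable in polynomial time when the number of nodes is polynomial in $L$.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $N,\ \mathcal E$ | Number of nodes and set of measured pairs |
| $x_e$ | The difference $x_j-x_i$ along the edge $e=ij$ |
| $u^1,\ u^2$ | Horizontal and vertical coordinates of $u\in\mathbb R^2$ |
| $u\vert_A$ | The displacement equal to $u$ on $A$ and zero elsewhere |
| $c,\ C$ | Positive constants depending only on the parameters $\Lambda$ or $r$ below |
| SNL, SRLS | Sensor network localization; squared-range least squares |

## 1 Introduction

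The SNL problem asks for the positions of sensors, given some anchors and the distances between nearby nodes. It is NP-hard in general [4], but semidefinite programming solves it when the data are exact and the network is uniquely localizable [19].

Zazo [22, Section 3.3] points out that no analogous result is known for noisy data. That thesis writes the SRLS estimator as a quadratic problem and develops dual algorithms that are optimal under the $\mathcal S$-property, that is, under zero duality gap. It tests them on rectangular grids, and it leaves open how to avoid an assumption that cannot be checked in advance.

We show that, unless P = NP, no efficient method can be exact on all uniquely localizable networks with small noise. The obstruction is already present on grids, and we determine the order of the residuals at which it appears.

### 1.1 Related work

The known hardness proofs, for exact distances [4] and for noisy distances and angles [6], design the geometry of the network so that the data admit several realizations. In our networks the exact data have one realization, which is given to the algorithm.

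Error bounds under small noise are known for semidefinite and sum-of-squares relaxations [14, 17] and for stress minimizers [3]. They do not compute the noisy optimum. Conditions under which a relaxation remains tight near an exact instance are given in [7]. The landscape theorems of [10, 21] concern complete graphs with exact data.

Several of our ideas come from mechanics:

- The exponent $1/2$ is that of Griffith's fracture criterion [12].
- The energy scaling in Theorem 1 and the thin lens in Lemma 1 are analogues of results on elastic inclusions [15, 1]. The nonlinear result [1] assumes bi-Lipschitz deformations and so excludes folds.
- Estimates along taut segments appear in [8, 9].
- Interactions beyond nearest neighbours are used to penalize changes of orientation in [2].

Encoding independent sets by repelling two-state systems is familiar from [18].

### 1.2 Contributions

Our main result is Theorem 3. On unweighted unit-disk lattice networks with interior anchors, SRLS is NP-hard at errors $O(L^{-1/2})$. The difficulty is that the switching elements of the reduction cannot be drawn by hand. They are folded minimizers of a large quartic problem, and we do not know their shape. The reduction uses its oracle to find and calibrate them, and it couples them by a repulsion that does not depend on their shape.

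Theorem 2 is the converse, stated for residuals. It shows that in Theorem 3 only the constant can be improved.

### 1.3 Outline

Section 2 formulates the problem. Section 3 treats residuals below the threshold, and Section 4 proves hardness. Section 5 gives our conclusions. Routine proofs are collected in Appendix A.

## 2 Problem formulation

A *configuration* $x$ assigns a point $x_i\in\mathbb R^2$ to each node, with the anchors at their known positions. Given measured squared distances $d_e^2$, we consider

$$
\text{(SRLS-SNL):}\qquad \min_x\ F(x)=\sum_{e\in\mathcal E}\big(|x_e|^2-d_e^2\big)^2 .
$$

The true configuration is $p$, and the *errors* are $z_e=d_e^2-|p_e|^2$. Edges between anchors have no error. The *residuals* of a configuration $q$ are $\omega_e=|q_e|^2-d_e^2$.

A *displacement* $u$ is a difference of configurations, so it vanishes on the anchors. Relative to a base configuration $q$ we write

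$$
g_e(u)=2q_e\cdot u_e+|u_e|^2,\qquad \|g\|^2=\sum_e g_e(u)^2,\qquad \|Du\|^2=\sum_e|u_e|^2 .
$$

**Definition 1.** A configuration $q$ is *$\Lambda$-regular* if its points are the vertices of a triangulation of a polygon such that:

1. Every edge of $\mathcal E$ has length at most $\Lambda$, and every triangle has inradius at least $1/\Lambda$.
2. Whenever two triangles share a side, their four vertices are pairwise joined in $\mathcal E$.
3. Triangles that touch the boundary of the polygon have only anchors as vertices.

It has *span at most $L$*, where $L\ge1$, if the union of the triangles with a sensor vertex contains no horizontal or vertical segment longer than $L$.

**Definition 2.** A *lattice network of range $r\ge3$* has as nodes the integer points of a box, with $p_i=i$. Its edges are all pairs at distance at most $r$. The anchors form an arbitrary set that includes all nodes within distance $r$ of the boundary.

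Cutting each unit square along a diagonal shows that $p$ is $(r+1)$-regular.

### 2.1 Dual formulation

If $q$ is stationary, then $\sum_e\omega_e\,q_e\cdot u_e=0$ for all $u$, and therefore

$$
F(q+u)-F(q)=\|g\|^2+2\sum_e\omega_e|u_e|^2. \tag{1}
$$

The Lagrangian dual of [22, (3.53)] has multipliers $2\omega_e$ at $q$. It certifies $q$ exactly when the last sum in (1) is nonnegative for all $u$. Thus the $\mathcal S$-property makes no use of the term $\|g\|^2$. The next section measures what that term is worth.

## 3 Global optimality below the threshold

We say that $q+u$ *flips* a triangle if it strictly reverses its orientation.

**Theorem 1.** *Let $q$ be $\Lambda$-regular with span at most $L$. Every displacement satisfies*

$$
\|Du\|^2\le C\sqrt L\,\|g\|^2 .
$$

*If $q+u$ flips no triangle, then $\|Du\|^2\le C\|g\|^2$. If it flips some triangle, then $\|g\|^2\ge c$.*

*Proof.* Let $U$ be affine on each triangle, equal to $u_i$ at $q_i$, and zero outside the polygon. Put $X=\mathrm{id}+U$ and $G=\nabla X^T\nabla X-I$. On each triangle, $q_e^TGq_e=g_e$ for its three sides. Regularity then gives

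$$
\int|G|^2\le C\|g\|^2,\qquad \|Du\|^2\le C\int|\nabla U|^2 .
$$

*Folds.* Call a side $ij$ a *fold* if exactly one of its two triangles is flipped, and let $k,l$ be the opposite vertices. The product

$$
\det(x_j-x_i,\,x_k-x_i)\,\det(x_j-x_i,\,x_l-x_i)
$$

is a polynomial in the six squared distances among these four points. It is at most $-c$ at $x=q$ and nonnegative at $x=q+u$. Hence $|g_e|\ge c$ on one of the six edges, and there are at most $C\|g\|^2$ folds. Boundary triangles are not flipped, so any flipped triangle forces a fold. This proves the last claim.

*Unflipped triangles.* Let $A^-$ be the symmetric traceless part of a matrix $A$, so that $2|A^-|^2=|A|^2-2\det A$. Since $\int\det\nabla U=0$, we have $\int|\nabla U|^2=2\int|(\nabla U)^-|^2$. On an unflipped triangle, where $\nabla X$ has singular values $\sigma_1,\sigma_2$,

$$
|(\nabla U)^-|^2=|(\nabla X)^-|^2=\tfrac12(\sigma_1-\sigma_2)^2\le|G|^2 .
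$$

Writing $Z$ for the union of the flipped triangles, we get

$$
\int|\nabla U|^2\le 2\int|G|^2+2\int_Z|\nabla U|^2. \tag{2}
$$

This proves the second claim.

*Flipped triangles.* Almost every horizontal line meets the triangles with a sensor vertex in maximal segments of length at most $L$. The function $U$ vanishes at both ends of such a segment $\gamma$. Since $G_{11}=2\partial_1U^1+|\partial_1U|^2$,

$$
\int_\gamma|\partial_1U|^2=\int_\gamma G_{11}. \tag{3}
$$

Let $\Sigma$ be the union of the segments that meet $Z$. Each of them meets a fold, so $\Sigma$ has area at most $CL\|g\|^2$. By (3) and the Cauchy–Schwarz inequality,

$$
\int_Z|\partial_1U|^2\le\int_\Sigma G_{11}\le C\sqrt L\,\|g\|^2 .
$$

Vertical lines give the same bound for $\partial_2U$, and (2) completes the proof. $\square$

**Remark.** Identity (3) also holds when the sensors move in a space of higher dimension. There too, $g=0$ forces $u=0$. Regular networks are therefore uniquely localizable in the sense of [19].

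The factor $\sqrt L$ is attained by a thin pleat.

**Lemma 1.** *Consider a lattice network whose sensors are $\{1,\dots,L-1\}^2$, with $L$ large. There is an integer $C_0=C_0(r)\ge 1$ and a displacement $u\ne0$ such that $\|g\|^2\le 2C_0L^{-1/2}\sum_e|p_e|^2|u_e|^2$.*

*Proof.* See Appendix A. $\square$

**Theorem 2.** *Let $q$ be a $\Lambda$-regular stationary point of $F$ with span at most $L$.*

*(a) If $\omega_e\ge-c/\sqrt L$ for all $e$, then $q$ is the unique global minimizer.*

*(b) Suppose $|\omega_e|\le c/(\sqrt L+\log N)$ for all $e$, the data are rational, and the list of oriented triangles is given. Then Algorithm 1 computes $q$ to $b$ bits in time polynomial in $b$ and the input size.*

*Proof.* Part (a) follows from (1) and Theorem 1. Part (b) is proved in Appendix A. $\square$

In Algorithm 1 we identify $\mathbb R^2$ with $\mathbb C$. Its first two steps are a minimax version of conformal flattening [16].

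> **Algorithm 1.** Global minimization below the threshold.
>
> 1. For each oriented triangle $T=(i,j,k)$, estimate the ratio $(q_k-q_i)/(q_j-q_i)$ from its measured sides. Call the estimate $\zeta_T$.
> 2. By linear programming, find a configuration $y$ that minimizes the largest absolute real or imaginary part of $y_k-y_i-\zeta_T(y_j-y_i)$ over all $T$.
> 3. Minimize $F$ subject to $|x_e-y_e|\le\delta_0$ for all $e$, where $\delta_0=\delta_0(\Lambda)$ is a small constant.

**Remark.** On a lattice network, take $z_e=t|p_e|^2$ on all edges that touch a sensor. Then $p$ is stationary, and the dual certificate of Section 2.1 fails at $p$ for every $t>0$. Yet $p$ is the unique global minimizer for $t\le c/\sqrt L$.

## 4 Hardness above the threshold

The road map is as follows.

1. A large block of sensors, which we call a room, folds abruptly when its measured distances are inflated beyond a critical value (Sections 4.1 and 4.3).
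2. We attach a chain of sensors that moves in every nearly optimal folded state (Sections 4.2 and 4.3).
3. We shrink this motion by a controlled factor (Section 4.4).
4. We use the small motion to make adjacent rooms repel each other (Section 4.5).
5. We tune all rooms to gain the same amount by folding. The folded rooms then form a maximum independent set (Section 4.6).

Throughout, $r$ is a sufficiently large integer and $L$ is a sufficiently large perfect square. We put $\tau=L^{-1/2}$ and $\bar t=2C_0\tau$. All networks are lattice networks in one box with $N\le L^3$ nodes, and the base configuration is $p$.

### 4.1 Energies produced by small errors

Order $\{1,\dots,L-1\}^2$ column by column from left to right. A *room* is a translate of an initial segment of this order. Its last site $b_0$ is its *tap*.

The remaining sensors are *wire nodes*. They and the taps lie in $r\mathbb Z^2$. Hence two wire nodes are adjacent exactly when they differ by $(\pm r,0)$ or $(0,\pm r)$. Rooms are not adjacent to each other. The only wire node that may be adjacent to a room is $b_0+(r,0)$, and within the room it is adjacent only to $b_0$. Such a network has span at most $L$.

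A *wire edge* joins a wire node to another sensor. Give each room $R_a$ a *pressure* $t_a\in[0,2\bar t]$ and each wire edge a number $\beta_{ij}\in[0,\tau]$. Define

$$
E(u)=\|g\|^2-2\sum_at_aQ_a(u)-\sum_{ij}\beta_{ij}\,u_i\cdot u_j,\qquad Q_a(u)=\sum_e|p_e|^2\,\big|(u|_{R_a})_e\big|^2. \tag{4}
$$

**Lemma 2.**

*(a) For rational parameters, one can compute rational errors $|z_e|\le C\tau$ such that $F(p+u)-F(p)=E(u)$.*

*(b) We have $E+2\sum_at_aQ_a\ge\frac12\|g\|^2$. If $\sum_aQ_a(u)\le1$, then $E(u)\ge c\min(1,\|Du\|^2)\ge c'\sum_aQ_a(u)$. In particular, $p$ is a strict local minimizer of $F$.*

*(c) There is $B_0=L^{O(1)}$ such that $E(u)\le1$ implies $\max_i|u_i|\le B_0$.*

*Proof.* See Appendix A. $\square$

Fix $B=L^{O(1)}$ that bounds $|u_i|$, the $Q_a$, and the first two derivatives of $E$ on the set $\max_i|u_i|\le B_0+1$.

### 4.2 Wires

Let $\mathcal K=\{k\in\mathbb Z^2:0<|k|\le r\}$, $M=\sum_{k\in\mathcal K}|k|^2$ and $\varphi_k(w)=(2k\cdot w+|w|^2)^2$. The terms of $E$ that contain a wire node $j$ are $\psi(u_j)+\sum_{i\sim j}I_{ij}$, where $i$ ranges over the adjacent sensors and

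$$
\psi(w)=\sum_{k\in\mathcal K}\varphi_k(w)=2M|w|^2+|\mathcal K||w|^4,
$$

$$
I_{ij}=\varphi_k(u_j-u_i)-\varphi_k(u_j)-\varphi_k(-u_i)-\beta_{ij}u_i\cdot u_j,\qquad k=p_j-p_i .
$$

Note that $I_{ij}=0$ when either node is at rest. We call a wire node $j$ *stationary* if $\nabla_{u_j}E=0$.

**Lemma 3.**

*(a) With the rooms fixed, $E$ is strongly convex in the wire nodes, with modulus at least $1$.*

*(b) A stationary wire node satisfies $|u_j|\le\frac14\max_{i\sim j}|u_i|$.*

*(c) Let $\mathcal W$ be a set of stationary wire nodes whose outside neighbours have displacements of norm at most $A\le1$. Then $u=\bar u+O(A^2)$ uniformly on $\mathcal W$. Here $\bar u$ has the same outside values and solves the diagonally dominant system*

$$
4M\bar u_j=\sum_{i\sim j}\big(8\,p_{ij}p_{ij}^T+\beta_{ij}I\big)\bar u_i,\qquad j\in\mathcal W. \tag{5}
$$

*Proof.* See Appendix A. $\square$

System (5) splits into two scalar systems with nonnegative weights. The horizontal coordinate crosses a horizontal edge with weight $8r^2+\beta_{ij}$ and a vertical edge with weight $\beta_{ij}$. The roles are reversed for the vertical coordinate. In particular, an edge with $\beta_{ij}=0$ blocks the transverse coordinate.

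### 4.3 A node that detects every fold

For a sensor set $S$ with a single room, let $t^*(S)$ be the largest pressure at which $E\ge0$. For $t\le t^*$ we have $E\ge2(t^*-t)Q$. Enlarging $S$ can only decrease $t^*$.

Suppose $t^*\le\bar t$. By Lemma 2, for $t^*<t\le2\bar t$ all minimizers are bounded and have $1<Q\le B$. Letting $t\downarrow t^*$ gives a *critical displacement* $u^\circ$. It satisfies $E(u^\circ)=0$ at pressure $t^*$ and $1\le Q(u^\circ)\le B$.

We call a pair $(S,b)$ *$\delta$-sensitive* if $t^*(S)\le\bar t$ and $t^*(S\setminus\{b\})\ge t^*(S)+\delta$.

**Lemma 4.** *Let $h=\lceil C_1\log L\rceil$, where $C_1$ is a sufficiently large constant. There is a $\delta$-sensitive pair $(S^\circ,s_0)$ with $\delta=L^{-O(\log L)}$, where $S^\circ$ consists of:*

- *a room;*
- *the wire nodes $b_j=b_0+(jr,0)$ for $1\le j\le h$;*
- *a node $s_0\in\{b_h+(r,0),\,b_h+(0,r)\}$, attached with $\beta=0$.*

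*The pair can be found in polynomial time, given a routine that computes $\min(t^*,\bar t)$ to polynomially many bits.*

*Proof.* A single site has $t^*=1$. The full square has $t^*\le\bar t/2$ by Lemma 1. As the sites are added in order, $\min(t^*,\bar t)$ must therefore drop by at least $L^{-3}$ at some step. That step gives a room $R$ for which $(R,b_0)$ is $L^{-3}$-sensitive.

Now let $(S,b)$ be $\delta$-sensitive, where $b$ is the last node added. Work at pressure $t^*(S)$ with a critical displacement $u^\circ$. Since $u^\circ$ is a global minimizer, resetting $u^\circ_b$ to zero gives energy at most $B|u_b^\circ|^2$. By sensitivity, the resulting displacement has energy at least $2\delta Q$. Its value of $Q$ is at least $1/2$ unless $|u^\circ_b|\ge c$. In either case,

$$
|u_b^\circ|^2\ge\delta/B .
$$

Add the node $b'=b+(r,0)$. While $b'$ is at rest, the energy does not depend on $\beta_{bb'}$. However, the gradient in $u_{b'}$ contains the term $-\beta_{bb'}u_b^\circ$. For one of the two choices $\beta_{bb'}\in\{0,\tau\}$, this gradient has norm at least $\tau|u_b^\circ|/2$.

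A gradient step in $u_{b'}$ then gives $E\le-\tau^2\delta/(8B^2)$ and leaves $Q\le B$ unchanged. Hence $(S\cup\{b'\},b')$ is $\tau^2\delta/(16B^3)$-sensitive. We repeat this step $h$ times.

At $b=b_h$, Lemma 3(b) gives $|u^\circ_b|\le4^{-h}B\le1$. With $\beta=0$, the gradient at the site $b+k$ equals

$$
4\big(|u_b^\circ|^2-2k\cdot u_b^\circ\big)(k-u_b^\circ).
$$

Its norm is at least $|u_b^\circ|$ for one of $k=(r,0)$ and $k=(0,r)$. The same argument then adds $s_0$.

Each choice is made by comparing computed values of $\min(t^*,\bar t)$. Rounding costs at most a factor two in $\delta$ per step. $\square$

We assume from now on that $s_0=b_h+(r,0)$. In the other case, the two axes are exchanged in the rest of the construction.

### 4.4 The attenuator

Continue from $s_0$ by a staircase $s_0,s_0',s_1,s_1',\dots,s_m$, with $m=\lceil3\log_2L\rceil$. The edge $s_ks_k'$ goes up and has $\beta=\beta_k:=L^{-2^k}$. The edge $s_k's_{k+1}$ goes right and has $\beta=0$. Put

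$$
\rho=\beta_m\le L^{-L^3}.
$$

Let $P$ be $S^\circ$ together with the staircase, and call $s_m$ its *port*.

The full network will consist of mutually nonadjacent copies $P_a$ of $P$ and a set $\mathcal C$ of further wire nodes. The set $\mathcal C$ touches each $P_a$ only at its port. We also use the one-room networks $S_a=P_a\cup\mathcal C$.

**Lemma 5.** *Suppose that $E(u)\le1$ and that all wire nodes are stationary.*

*(a) In the full network, and in each $S_a$, every port has displacement of norm at most $\rho$.*

*(b) In $S_a$, suppose also that $t_a\le t^*(S_a)+\delta/2$, $Q_a(u)\ge1$ and $E(u)\le\delta/2$. Then $|u^1_{s_m}|\ge\rho L^{-L}$.*

*Proof.* (a) Let $A_k$ be the largest value of $|u_{s_k}|$ over the copies. Apply Lemma 3(c) to all wire nodes beyond the nodes $s_k$. The horizontal coordinate enters with weight $\beta_k$, and the vertical coordinate is blocked before $s_{k+1}$. So there is $\kappa=\kappa(r)\ge1$ with

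$$
A_{k+1}\le\kappa(\beta_kA_k+A_k^2).
$$

In $S_a$ there is only one source. Enlarging $\kappa$ if necessary, the same lemma gives

$$
\big|u_{s_{k+1}}-(\lambda_ku^1_{s_k},0)\big|\le\kappa|u_{s_k}|^2,\qquad\lambda_k\ge\beta_k/\kappa. \tag{6}
$$

Since $\beta_{k+1}=\beta_k^2$, the ratio $A_k/\beta_k$ grows by a factor of at most $2\kappa$ per step while it is at most $1$. We have $(2\kappa)^m=L^{O(1)}$, and $A_0\le4^{-h}B$ by Lemma 3(b). Choosing $C_1$ large therefore ensures

$$
A_k\le\beta_k/(8\kappa^2)\qquad(0\le k\le m). \tag{7}
$$

This proves (a).

(b) If $s_0$ is put at rest, the energy splits into two parts. The part on $S^\circ\setminus\{s_0\}$ is at least $\delta Q_a\ge\delta$, because $t_a\le t^*(S^\circ)+\delta/2$. The other part is nonnegative by Lemma 2(b). Since $E(u)\le\delta/2$, it follows that $|u_{s_0}|\ge\delta/(2B)$.

We next show that $u_{s_0}$ is nearly horizontal. Write $w=u_{s_0}$ and $k=(r,0)$. The edge $b_hs_0$ contributes to $\nabla_wE$ a multiple of $k+w-u_{b_h}$. This vector makes an angle $O(4^{-h}B)$ with the horizontal axis.

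By Lemma 3(c), the remaining terms contribute $\Delta w+O(|w|^2)$, where $\Delta$ is diagonal with entries in $[M,4M]$. The two contributions cancel, and $|w|\le4^{-h}B$. Hence $|w^2|\le|w^1|$.

Now (6) and (7) show by induction that

$$
|u^2_{s_k}|\le|u^1_{s_k}|,\qquad |u^1_{s_{k+1}}|\ge\frac{\beta_k}{2\kappa}\,|u^1_{s_k}| .
$$

Since $\beta_0\cdots\beta_{m-1}\ge\rho$, we obtain $|u^1_{s_m}|\ge(2\kappa)^{-m}\rho\,\delta/(4B)\ge\rho L^{-L}$. $\square$

### 4.5 Repulsion

Let $\Gamma$ be a planar graph with $n$ vertices and maximum degree three. Finding the independence number $\alpha(\Gamma)$ of such a graph is NP-hard [11].

One can compute a drawing of $\Gamma$ in a grid of polynomial size, with edges drawn as noncrossing axis-parallel paths [20]. Magnify it by a factor of order $L$ and place it on $r\mathbb Z^2$. Each vertex $a$ uses at most three directions. Put $P_a$ in the empty space nearby, and lead a wire from its port to $a$ along the fourth direction.

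Cut each drawn edge near its middle and bend the two ends locally. We obtain a set $\mathcal C$ with the following structure.

- Each vertex $a$ has a tree $T_a$, joined to the port of $P_a$ by a horizontal edge with $\beta=0$. Inside the tree, horizontal edges have $\beta=0$ and vertical edges have $\beta=\tau$.
- Each edge $ab$ of $\Gamma$ has a *contact*. This is a vertical path of three nodes: a leaf of $T_a$, a *mediator*, and a leaf of $T_b$. Both of its edges have $\beta=0$. Each of the two leaves is attached to its tree horizontally and is not adjacent to a port.
- There are no other adjacencies.

Fix $\eta\in(0,1)$ and take $L$ to be a sufficiently high power of $n+1$. Then $n\le\sqrt L$, $|\mathcal C|\le L^2$ and $N\le L^{2+\eta}$.

Let $v=(v_a)$ denote the port displacements. Define $\Phi(v)$ as the minimum, over displacements on $\mathcal C$, of $\sum_{j\in\mathcal C}\psi(u_j)+\sum I_{ij}$, where the last sum runs over the wire edges that meet $\mathcal C$. Let $\Phi_a(v_a)$ be the value of $\Phi$ when all other ports are at rest.

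**Lemma 6.** *If $|v_a|\le\rho$ for all $a$, then*

$$
\Phi(v)=\sum_a\Phi_a(v_a)+\sum_{ab\in\Gamma}J_{ab}\,(v_a^1)^2(v_b^1)^2+O(L^3\rho^5),\qquad J_{ab}\ge L^{-5L^2}.
$$

*Proof.* Split the minimized function into its homogeneous parts $E_2+E_3+E_4$. Let $\bar u$ solve (5) on $\mathcal C$, let $H$ be the matrix of that system, and put $f=\nabla_{\mathcal C}E_3(\bar u)$.

By Lemma 3(c), the minimizer is $\bar u+w$ with $w=O(\rho^2)$. For every $w$ of this size, the function equals

$$
(E_2+E_3+E_4)(\bar u)+\langle f,w\rangle+\tfrac12\langle w,Hw\rangle+O(L^2\rho^5).
$$

The minimizer $-H^{-1}f$ of the quadratic expression is also $O(\rho^2)$. Therefore

$$
\Phi(v)=(E_2+E_3+E_4)(\bar u)-\tfrac12\langle f,H^{-1}f\rangle+O(L^2\rho^5). \tag{8}
$$

On $\mathcal C$ the field $\bar u$ is horizontal, and it vanishes at the mediators. On $T_a$ it is proportional to $v_a^1$. Each step along the tree multiplies it by at least $\tau/(4M)\ge1/L$. Its value at a leaf is thus $X=\theta v_a^1$, with $\theta\ge L^{-L^2}$.

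No edge touches two trees. So the first term of (8) is a sum of contributions from single vertices. Likewise $f=\sum_af_a$, where $f_a$ depends only on $v_a$ and is supported on $T_a$ and its mediators.

The matrix $H$ connects different trees only through the vertical coordinates of a contact. It remains to compute $f_a$ at a contact, using the cubic part $4(k\cdot w)|w|^2$ of $\varphi_k(w)$.

- At the leaf, the horizontal edge contributes a horizontal vector. The edge to the resting mediator contributes zero.
- At the mediator $j$, we get $f_a=4X_a^2\,k$. Here $X_a$ is the value at the leaf of $T_a$, and $k$ points from that leaf to $j$.

The vectors $k$ of the two leaves are opposite. The cross term of (8) for this contact is therefore

$$
-\langle f_a,H^{-1}f_b\rangle=16r^2\,(H^{-1})_{jj}\,X_a^2X_b^2 ,
$$

where the diagonal entry belongs to the vertical coordinate of $j$. That entry is at least $1/(4M)$. Applying (8) also to each $\Phi_a$ and subtracting proves the lemma. $\square$

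The interaction in Lemma 6 is nonnegative whatever the signs of the port displacements. This is why the shape of the folded states is irrelevant.

### 4.6 The reduction

We can now state the main result.

**Theorem 3.** *For every sufficiently large integer $r$ there is a constant $C$ such that the following holds for every $\eta>0$. Consider lattice networks of range $r$, given with their true positions $p$, rational squared measurements, and an integer $L$, such that:*

- *the span is at most $L$, and $N\le L^{2+\eta}$;*
- *$|z_e|\le C/\sqrt L$ on every edge;*
- *$p$ is a strict local minimizer of $F$.*

*On these instances, each of the following tasks is NP-hard under polynomial-time Turing reductions:*

*(i) finding a configuration whose nodes all lie within $L^{-2}$ of those of some global minimizer;*

*(ii) computing $\min F$ to within $2^{-b}$, with $b$ given in unary.*

*Proof.* We may assume $\eta<1$. Given an oracle for either task, we compute $\alpha(\Gamma)$. By Lemma 2, every query below satisfies the hypotheses. Put

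$$
\mu=\rho^4L^{-7L^2}.
$$

All numbers involved have polynomially many bits. The error term in Lemma 6 is at most $\mu/8$.

*Step 1: critical pressures.* Consider a one-room network. If $t<t^*$, the only minimizer of $E$ is $0$. If $t>t^*$, then $\min E\le-2(t-t^*)$ and every minimizer has $Q>1$. Oracle (i) determines $\sqrt Q$ at some minimizer up to $O(1/L)$.

Either oracle therefore computes $\min(t^*,\bar t)$ by bisection. Using Lemma 4, we construct $P$ and then the full network.

*Step 2: equal gains.* Let $V_a(t)$ be the minimum of $E$ on $S_a$ at pressure $t$. This function is concave and vanishes up to $t^*(S_a)$. Beyond that point, each minimizer supplies a supergradient $-2Q\in[-2B,-2]$. We choose $t_a$ so that

$$
-\mu\Big(1+\frac1{4n}\Big)\le V_a(t_a)\le-\mu. \tag{9}
$$

With oracle (ii) this is done by bisection. With oracle (i), advance from $t^*(S_a)$ in steps of length $\mu/(100nB)$ and sum the observed slopes. This takes $O(nB)$ steps. The slopes are monotone, so the upper and lower Riemann sums differ by at most $\mu/(50n)$. Each observed slope has relative error $O(1/L)$. These accuracies suffice for (9).

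In both cases $t_a\le t^*(S_a)+\mu\le t^*(S_a)+\delta/2$.

*Step 3: an upper bound.* Give the full network the pressures $t_a$. For a displacement $u$ with port values $v$, set

$$
e_a=E(u|_{P_a})+\Phi_a(v_a).
$$

This is the energy of a displacement on $S_a$, so $e_a\ge V_a(t_a)$. If $u$ is optimal on $\mathcal C$ and all $|v_a|\le\rho$, then Lemma 6 gives

$$
\Big|E(u)-\sum_ae_a-\sum_{ab\in\Gamma}J_{ab}(v_a^1)^2(v_b^1)^2\Big|\le\frac\mu8. \tag{10}
$$

Take a maximum independent set. For each of its vertices $a$, use on $P_a$ a minimizer for $S_a$. Leave the other copies at rest. Lemma 5(a), (9) and (10) then give

$$
\min E\le-\mu\,\alpha(\Gamma)+\mu/8. \tag{11}
$$

*Step 4: the global minimizers.* Let $u$ be a global minimizer. By Lemma 5(a), inequality (10) applies to it. Together with (9) and (11), it yields $e_a\le2n\mu$ for every $a$.

Let $\mathcal A=\{a:Q_a(u)\ge1\}$. If $a\notin\mathcal A$, Lemma 2(b) applied to $S_a$ gives $e_a\ge cQ_a(u)\ge0$. In particular $Q_a(u)=O(n\mu)$.

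Suppose $a\in\mathcal A$. Keep the room $R_a$ as in $u$ and minimize over all wire nodes of $S_a$. Call the result $\tilde u$. Then

$$
-2\mu\le E(\tilde u)\le e_a\le2n\mu\le\delta/2 ,
$$

so Lemma 5(b) applies to $\tilde u$. By strong convexity, the port value of $\tilde u$ differs from $v_a$ by $O(\sqrt{n\mu})=O(\rho^2)$. Hence $|v_a^1|\ge\frac12\rho L^{-L}$.

An edge of $\Gamma$ inside $\mathcal A$ would therefore contribute at least $\rho^4L^{-6L^2}>4n\mu$ to the last sum in (10). This contradicts (11), so $\mathcal A$ is independent. Combining (9), (10) and (11),

$$
-\mu|\mathcal A|-\tfrac38\mu\ \le\ \min E\ \le\ -\mu\,\alpha(\Gamma)+\tfrac18\mu .
$$

It follows that $|\mathcal A|=\alpha(\Gamma)$.

Oracle (i) reveals $\mathcal A$, because each $Q_a(u)$ is either at least $1$ or $O(n\mu)$. Oracle (ii) reveals $\alpha(\Gamma)$ as the integer nearest to $-\min E/\mu$. $\square$

**Corollary 1.** *Fix a sufficiently large $\Lambda$. Consider rational instances with $N\le L^3$ and a given triangulation. Suppose they are promised to have a stationary point that is $\Lambda$-regular for this triangulation, has span at most $L$, and has residuals at most $\varepsilon$ in absolute value.*

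*Tasks (i) and (ii) are solvable in polynomial time for $\varepsilon=c/\sqrt L$. They are NP-hard under Turing reductions for $\varepsilon=C/\sqrt L$. In the second case, unless P = NP, no relaxation whose value is computable to $b$ bits in polynomial time has zero gap on all instances.*

*Proof.* Since $\log N\le C\sqrt L$, the first claim is Theorem 2. In Theorem 3 the point $p$ is stationary with residuals $-z_e$, which gives the second claim. A relaxation with zero gap would solve task (ii). $\square$

## 5 Conclusions

We have answered the question raised in [22] in the negative, assuming P ≠ NP. Unique localizability does not make the noisy SRLS problem tractable, even on a lattice with known true positions and vanishing errors. For the same reason, no efficiently solvable reformulation can guarantee the $\mathcal S$-property on these networks. In terms of residuals, the transition occurs at order $L^{-1/2}$, where a pleat first pays for its folds.

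The results have three limits.

- Theorem 2 assumes small residuals. Errors may be amplified in the residuals, so we do not claim that every instance with errors below $c/\sqrt L$ is tractable.
- The hard instances use interior anchors. We do not know whether hardness persists on a square anchored only along its boundary.
- The hard errors are finely tuned. Theorem 3 says nothing about random noise, or about approximating the optimal value to inverse-polynomial accuracy.

## Appendix A Proofs

*Proof of Lemma 1.* Put $\ell=L/2$ and $\tau=L^{-1/2}$, and center coordinates $(s,y)$ in the square. Let $w(s)=\tau(\ell-|s|)$. Define $U=(0,\chi)$, where $\chi=0$ outside $[-\ell,\ell]^2$ and

$$
\chi(s,y)=\begin{cases}-2y,&|y|\le w(s),\\[2pt] -2\operatorname{sign}(y)\,w(s)\,\dfrac{\ell-|y|}{\ell-w(s)},&w(s)\le|y|\le\ell.\end{cases}
$$

Set $u_i=U(p_i)$. The map $\mathrm{id}+U$ is a reflection on the rhombus $|y|\le w(s)$, and $|\nabla U|\le C\tau$ outside it.

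Edges inside the rhombus have $g_e=0$. The $O(L)$ edges that meet its boundary have $|g_e|\le C$. Of the other edges, $O(L^2)$ have $g_e\ne0$, and these satisfy $|g_e|\le C\tau$. Thus $\|g\|^2\le CL$.

The rhombus contains at least $cL^{3/2}$ vertical unit edges, each with $|u_e|=2$. This proves the claim. $\square$

*Proof of Theorem 2(b).* Let $\varepsilon=c/(\sqrt L+\log N)$. On well-shaped triangles, the ratio in step 1 is a Lipschitz function of the squared side lengths. So a rational $\zeta_T$ can be computed with error $O(\varepsilon)$. Testing the linear program at $q$ shows that its value is $O(\varepsilon)$.

Let $Y$ be the piecewise affine interpolant of $y-q$, extended by zero. If $\zeta$ is the exact ratio of a triangle $(i,j,k)$, then

$$
Y_k-Y_i-\zeta(Y_j-Y_i)=\bar\partial Y\cdot\overline{(q_j-q_i)}\,(\bar\zeta-\zeta).
$$

Hence $\|\bar\partial Y\|_\infty\le C\varepsilon(1+\|\nabla Y\|_\infty)$.

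The bound for the Beurling transform [5, Chapter 4] states that $\|\nabla Y\|_s\le Cs\|\bar\partial Y\|_s$ for compactly supported Lipschitz $Y$ and $s\ge2$. Take $s=2+\log N$. There are $O(N)$ triangles, of comparable areas, so for piecewise constant functions the $L^s$ and $L^\infty$ norms are comparable. We obtain

$$
\|\nabla Y\|_\infty\le C\varepsilon\log N\,(1+\|\nabla Y\|_\infty).
$$

For small $c$ this gives $|y_e-q_e|\le\delta_0/2$ on every edge. Thus $q$ is interior to the feasible set of step 3.

Linearizing the second claim of Theorem 1 gives $\|Du\|^2\le C\sum_e(q_e\cdot u_e)^2$. On the feasible set, the Hessian of $F$ therefore satisfies

$$
\sum_e\Big[8(x_e\cdot u_e)^2+4\big(|x_e|^2-d_e^2\big)|u_e|^2\Big]\ge c\|Du\|^2\ge cN^{-2}\sum_i|u_i|^2 ,
$$

provided that $\delta_0$ and $\varepsilon$ are small. Step 3 is thus a strongly convex program with minimizer $q$. The ellipsoid method [13] solves it in the stated time. $\square$

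*Proof of Lemma 2.* (a) Let $i$ be a tap or a wire node. The sites $i+k$ with $k=(1,0),(1,1),(2,0)$ are anchors. The corresponding edges have $g_e=|u_i|^2-2k\cdot u_i$. These three functions span $u_i^1$, $u_i^2$ and $|u_i|^2$.

On a wire edge,

$$
2u_i\cdot u_j=2p_e\cdot u_e+|u_i|^2+|u_j|^2-g_e .
$$

So $u_i\cdot u_j$ is a bounded linear combination of the functions $g_e$ on nearby edges.

The sum of $u_e$ over all edges with a given offset telescopes to zero. Therefore

$$
\sum_e|p_e|^2|u_e|^2=\sum_e|p_e|^2g_e(u). \tag{12}
$$

Apply (12) to $u|_{R_a}$. Each $g_e(u|_{R_a})$ is zero or equals $g_e(u)$, except on the wire edge at the tap. There it is a combination of $u_{b_0}^1$, $u_{b_0}^2$ and $|u_{b_0}|^2$.

Thus $E-\|g\|^2=-2\sum_ez_eg_e$ for some coefficients $z_e=O(\tau)$. With these errors, $F(p+u)-F(p)=\|g\|^2-2\sum_ez_eg_e=E(u)$.

(b) At a tap or wire node, $|u_i|^2$ is at most $C$ times the sum of $g_e^2$ over the three edges above. The last sum in (4) is therefore at most $C\tau\|g\|^2\le\frac12\|g\|^2$ in absolute value. Also $\sum_aQ_a\le C\|Du\|^2$.

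If no triangle is flipped, Theorem 1 gives $E\ge(c-C\tau)\|Du\|^2$. If some triangle is flipped and $\sum_aQ_a\le1$, it gives $E\ge c-4\bar t$.

(c) By (b) and (12), $E\le1$ implies

$$
\tfrac12\|g\|^2\le1+C\|Du\|^2\le1+C\sqrt N\|g\| .
$$

Hence $\|Du\|^2\le CN$. Every sensor is within $L$ steps of an anchor, so $\max_i|u_i|=L^{O(1)}$. $\square$

*Proof of Lemma 3.* For large $r$ we have $M\ge r^4$ and $|\mathcal K|\ge r^2$. With an absolute constant $C'$,

$$
\nabla^2\psi(w)\succeq4r^2(r^2+|w|^2)I,\qquad -4r^2I\preceq\nabla^2\varphi_k(w)\preceq C'(r^2+|w|^2)I .
$$

(a) A wire node has at most four adjacent sensors. Its anchor edges therefore contribute a Hessian of at least $2r^4I$. The wire edges together contribute at least $-O(r^2)I$, with an absolute constant. The first term dominates for large $r$.

(b) We have

$$
|\nabla\psi(u_j)|\ge4r^2(r^2+|u_j|^2)|u_j|,\qquad |\nabla_{u_j}I_{ij}|\le C''(r^2+|u_i|^2+|u_j|^2)|u_i| ,
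$$

with $C''$ absolute. Suppose $|u_i|<4|u_j|$ for all $i\sim j$. For large $r$ the first gradient then exceeds the sum of the others, so $j$ is not stationary.

(c) By (b), $|u_j|\le A$ on $\mathcal W$. The quadratic part of $I_{ij}$ is $-u_i^T(8p_{ij}p_{ij}^T+\beta_{ij}I)u_j$. So $u$ satisfies (5) with error $O(A^2)$ at each node. Since $4(8r^2+1)\le M$, the inverse of the system is bounded in the maximum norm. $\square$

## References

[1] I. Akramov, H. Knüpfer, M. Kružík, and A. Rüland, "Minimal energy for geometrically nonlinear elastic inclusions in two dimensions," 2022, arXiv:2207.13746.

[2] R. Alicandro, G. Lazzaroni, and M. Palombaro, "On the effect of interactions beyond nearest neighbours on non-convex lattice systems," *Calculus of Variations and Partial Differential Equations*, vol. 56, 2017.

[3] E. Arias-Castro and S. Vishwanath, "Stability of sequential lateration and of stress minimization in the presence of noise," 2023, arXiv:2310.10900.

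[4] J. Aspnes, D. Goldenberg, and Y. R. Yang, "On the computational complexity of sensor network localization," in *Algorithmic Aspects of Wireless Sensor Networks*, 2004.

[5] K. Astala, T. Iwaniec, and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, 2009.

[6] A. Basu, J. Gao, J. S. B. Mitchell, and G. Sabhnani, "Distributed localization using noisy distance and angle information," in *ACM MobiHoc*, 2006.

[7] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," *Mathematical Programming*, vol. 193, 2022.

[8] R. Connelly, "Rigidity and energy," *Inventiones Mathematicae*, vol. 66, 1982.

[9] S. Conti and B. Schweizer, "Rigidity and Gamma convergence for solid-solid phase transitions with SO(2) invariance," *Communications on Pure and Applied Mathematics*, vol. 59, 2006.

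[10] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal, "Sensor network localization has a benign landscape after low-dimensional relaxation," *Mathematical Programming*, 2026, arXiv:2507.15662.

[11] M. R. Garey and D. S. Johnson, "The rectilinear Steiner tree problem is NP-complete," *SIAM Journal on Applied Mathematics*, vol. 32, 1977.

[12] A. A. Griffith, "The phenomena of rupture and flow in solids," *Philosophical Transactions of the Royal Society A*, vol. 221, 1921.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[14] A. Javanmard and A. Montanari, "Localization from incomplete noisy distance measurements," 2011, arXiv:1103.1417.

[15] H. Knüpfer and R. V. Kohn, "Minimal energy for elastic inclusions," *Proceedings of the Royal Society A*, vol. 467, 2011.

[16] B. Lévy, S. Petitjean, N. Ray, and J. Maillot, "Least squares conformal maps for automatic texture atlas generation," *ACM Transactions on Graphics*, vol. 21, 2002.

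[17] J. Nie, "Sum of squares method for sensor network localization," *Computational Optimization and Applications*, vol. 43, 2009, arXiv:math/0605652.

[18] H. Pichler, S.-T. Wang, L. Zhou, S. Choi, and M. D. Lukin, "Computational complexity of the Rydberg blockade in two dimensions," 2018, arXiv:1809.04954.

[19] A. M.-C. So and Y. Ye, "Theory of semidefinite programming for sensor network localization," *Mathematical Programming*, vol. 109, 2007.

[20] L. G. Valiant, "Universality considerations in VLSI circuits," *IEEE Transactions on Computers*, vol. C-30, 1981.

[21] L. Yan and H. Zhao, "One extra dimension suffices for the complete-graph squared-stress," 2026, arXiv:2610.06531.

[22] J. Zazo Ruiz, *Nonconvex Quadratic Problems and Games with Separable Constraints*, PhD thesis, Universidad Politécnica de Madrid, 2017.
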